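\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Short proofs for the minimal hitting probability of continuous-time controlled Markov systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This paper gives short, self-contained proofs of the two main results of Li and Li on minimal hitting probabilities. The model is a continuous-time controlled Markov system with countable states, finite action sets and positive jump rates outside the target. One inequality at the first jump and one induction give the optimality equation and an optimal stationary policy. For controlled branching processes whose action set is the same at all large population sizes, the minimal extinction probability is determined by the unique solution of a finite system. We prove this by back substitution, which also gives a product formula and an optimal policy without policy iteration.

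\vskip 0.2in
\noindent{\bf Key Words.} Controlled Markov systems; Minimal hitting probability; Optimality equation; Controlled branching processes; Backward recursion.

\vskip 0.2in
\noindent{\bf Mathematics Subject Classification.} 90C40, 60J27, 60J80

\section{Introduction}

This paper is about minimizing the probability $h^\pi_i=P^\pi_{i,0}(\tau_B<\infty)$ that a continuous-time controlled Markov system ever enters a set $B$. The states are countable, the action sets are finite, and the jump rates outside $B$ are positive. Li and Li \cite[Theorem 3.1]{LL} showed that the minimum $h^*$ over randomized Markov policies solves an optimality equation (OE) and is attained by a deterministic stationary policy. For branching processes with an eventually constant action set, they showed that the OE reduces to a finite system with a unique solution \cite[Theorem 4.2]{LL}. We prove both theorems in full.

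The existence theorem is closely related to earlier work on total costs, since a hitting probability is an expected total cost whose cost rate is the rate of jumping into $B$. Nonnegative total costs were treated in discrete time by Strauch \cite{Str}. In continuous time, the general results first build an auxiliary discrete-time model and then apply the discrete-time theory. Following Yushkevich \cite{Yus}, the papers \cite{FSS,Zha} use a model whose actions are measure-valued functions of time (\cite{Zha} for exponential utility). Guo and Zhang \cite{GZ} use occupancy measures. The proof in \cite{LL} is direct. It differentiates the hitting probability in the starting time and then argues by contradiction with shifted, nearly optimal policies.

Our proof needs no auxiliary model, no derivative and no nearly optimal policy. We take the infimum over policies and starting times together, and the law of the first jump shows at once that this infimum is a supersolution of the OE. The pattern of showing that the value is a supersolution, and that a supersolution bounds the cost of its minimizing policy, is classical \cite{Str}, \cite[Chapter III]{Ross}. The first-jump formula is also the starting point of \cite{Yus,Zha}. Section 3 is thus a shortening of known arguments and not a new method.

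For branching processes, the proof in \cite{LL} uses the forward equation, a transience argument, a matrix invertibility lemma, a theorem on policy evaluation and a comparison of two policies. We replace these by two observations on the ratios of consecutive values of $h^*$. At large states, the OE forces the ratio to be the smallest extinction root. At the remaining states, each equation determines one ratio from the ratios above it. The role of the smallest root is taken from \cite{LL}, and such roots also occur in solvency games \cite{BKSV,GLMOW}. Solving one level at a time is a standard idea for skip-free decision processes under other criteria \cite{WS,Col}. Here it proves uniqueness and computes the solution in the same step.

Section 2 fixes the model, and Section 3 proves the existence theorem. Section 4 treats branching processes, with the proofs of its two theorems given in Section 5.

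\section{The optimization problem and basic conditions}

The model consists of:
\begin{itemize}
\item a countable state space $S$ and a target set $B\subset S$;
\item a finite nonempty action set $A(i)$ for each $i\in S$;
\item rates $q(k|i,a)\ge0$ for $k\ne i$ and $a\in A(i)$, such that $q_i(a):=\sum_{k\ne i}q(k|i,a)$ is finite.
\end{itemize}
As in \cite{LL}, we assume throughout that
\begin{equation}\label{pos}
q_i(a)>0\qquad\text{for all } i\in B^c,\ a\in A(i).
\end{equation}

A randomized Markov policy $\pi$ gives a probability $\pi_t(\cdot|i)$ on $A(i)$ for each $i$ and $t\ge0$, measurably in $t$. Let $\Pi_m$ be the set of these policies. Let $F\subset\Pi_m$ be the set of deterministic stationary policies, which always use one action $f(i)$ at state $i$. The averages of $q(k|i,a)$ and $q_i(a)$ under $\pi_t(\cdot|i)$ are written $q(k|i,\pi_t)$ and $q_i(\pi_t)$.

The process $X$ is constructed jump by jump. Started from $i$ at time $u$, it makes its first jump at a time $J$, where
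\begin{equation}\label{jump}
P^\pi_{i,u}\big(J\in dt,\ X(J)=k\big)=e^{-\int_u^tq_i(\pi_s)ds}\,q(k|i,\pi_t)\,dt,\qquad t>u,\ k\neq i.
\end{equation}
It then starts afresh from $X(J)$ at time $J$, and it is killed if its jumps accumulate. For $i\in B^c$ we have $q_i(\pi_t)\ge\min_aq_i(a)>0$, so $J$ is finite almost surely.

This is the process considered in \cite{LL}. Indeed, by \cite{FMS} it is a Markov process whose transition function is the minimal nonnegative solution of the Kolmogorov backward equation, and is the only transition function solving that equation when there is no explosion. In \cite{LL} a drift condition excludes explosion, and $B$ is finite and absorbing. We need none of these three conditions.

With $\tau_B$ the first time at which $X$ is in $B$, put
\[
h^\pi_{(u,i)}:=P^\pi_{i,u}(\tau_B<\infty),\qquad h^\pi_i:=h^\pi_{(0,i)},\qquad h^*_i:=\inf_{\pi\in\Pi_m}h^\pi_i .
\]
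A policy $\pi$ is \emph{optimal} if $h^\pi=h^*$.

Let $\mathcal X$ be the set of vectors $x\in[0,1]^S$ that equal $1$ on $B$. For $x\in\mathcal X$, $i\in B^c$ and $a\in A(i)$, define
\[
T_ax(i):=\sum_{k\in S}\tilde p(k|i,a)x_k,\qquad Tx(i):=\min_{a\in A(i)}T_ax(i),
\]
where $\tilde p(k|i,a):=q(k|i,a)/q_i(a)$ for $k\ne i$ and $\tilde p(i|i,a):=0$. Both maps are increasing in $x$. Call $x\in\mathcal X$ a \emph{supersolution} if $Tx(i)\le x_i$ for all $i\in B^c$. Call $f\in F$ a \emph{selector} for $x$ if $T_{f(i)}x(i)=Tx(i)$ for all $i\in B^c$. Every $x$ has a selector, because the action sets are finite.

\section{On the existence of an optimal stationary policy}

We begin with the usual first-step induction for Markov chains; compare \cite[Theorem 1.3.2]{Nor}.

\begin{lem}\label{lem3}
If $x$ is a supersolution and $f$ is a selector for $x$, then $h^f\le x$.
\end{lem}

\begin{proof}
By \eqref{jump}, under $f$ a jump from $i\in B^c$ lands at $k$ with probability $\tilde p(k|i,f(i))$, whatever the starting time. So the probability $z^n_i$ of reaching $B$ from $i$ within $n$ jumps satisfies $z^0=\mathbf 1_B\le x$ and
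\begin{equation}\label{step}
z^{n+1}_i=T_{f(i)}z^n(i),\qquad i\in B^c.
\end{equation}
If $z^n\le x$, then $z^{n+1}_i\le T_{f(i)}x(i)=Tx(i)\le x_i$. Hence $h^f=\lim_n z^n\le x$.
\end{proof}

The next theorem contains \cite[Theorem 3.1]{LL}.

\begin{thm}\label{thm3}
In the model of Section 2, the following hold.
\begin{description}
\item[(i)] $h^*$ is the smallest supersolution, and it satisfies the OE $x_i=Tx(i)$, that is,
\[
x_i=\min_{a\in A(i)}\frac1{q_i(a)}\Big[\sum_{k\in B}q(k|i,a)+\sum_{k\in B^c\setminus\{i\}}q(k|i,a)x_k\Big],\qquad i\in B^c.
\]
\item[(ii)] There is an $f^*\in F$ attaining this minimum for $x=h^*$ at every $i\in B^c$, and every such $f^*$ is optimal.
\end{description}
\end{thm}

\begin{proof}
Put $g_i:=\inf\{h^\pi_{(u,i)}:\pi\in\Pi_m,\ u\ge0\}$. For $i\in B^c$ and any $\pi$ and $t$,
\[
\sum_{k\ne i}q(k|i,\pi_t)g_k=\sum_{a\in A(i)}\pi_t(a|i)\,q_i(a)\,T_ag(i)\ \ge\ q_i(\pi_t)\,Tg(i).
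\]
Conditioning on the first jump \eqref{jump}, and using $h^\pi_{(t,k)}\ge g_k$, we get
\begin{align*}
h^\pi_{(u,i)}&=\int_u^\infty e^{-\int_u^tq_i(\pi_s)ds}\sum_{k\ne i}q(k|i,\pi_t)\,h^\pi_{(t,k)}\,dt\\
&\ge Tg(i)\int_u^\infty e^{-\int_u^tq_i(\pi_s)ds}\,q_i(\pi_t)\,dt=Tg(i).
\end{align*}
So $g$ is a supersolution. For any selector $f$ for $g$, Lemma \ref{lem3} gives
\[
h^f\le g\le h^*\le h^f .
\]
Thus $g=h^*=h^f$, which proves (ii). Letting $n\to\infty$ in \eqref{step} gives $h^*_i=T_{f(i)}h^*(i)=Th^*(i)$. Finally, $h^*$ lies below every supersolution by Lemma \ref{lem3}.
\end{proof}

\begin{rem}
Avoiding derivatives also removes a technical problem, since $u\mapsto h^\pi_{(u,i)}$ need not be differentiable everywhere. Suppose that state $i$ has two actions of rate $1$, one leading to $B$ and the other to a closed set disjoint from $B$. Using the first before time $1$ and the second afterwards gives $h^\pi_{(u,i)}=1-e^{-(1-u)^+}$. So \cite[Lemma 3.2(i)]{LL} holds only for almost every $u$.
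\end{rem}

\section{Application to branching processes}

Now let $S=\{0,1,2,\dots\}$ and $B=\{0\}$. Each action $a$ has a branching mechanism $(b_k(a))_{k\ge0}$, with $b_k(a)\ge0$ for $k\ne1$ and $-b_1(a)=\sum_{k\ne1}b_k(a)\in(0,\infty)$. The rates are $q(j|i,a)=i\,b_{j-i+1}(a)$ for $j\ge i-1$, and zero for $j<i-1$. We assume that for some $m\ge1$,
\begin{equation}\label{tail}
A(i)=\bar A\qquad\text{for all } i>m.
\end{equation}
In \cite{LL} this is also required at $i=m$. The quantity $h^f_i$ is now the extinction probability, written $ep^f_i$ in \cite{LL}.

\subsection{Uniqueness for the reduced optimality equation}

Put $p_k(a):=b_k(a)/|b_1(a)|$ for $k\ne1$, $p_1(a):=0$, and $\varphi_a(s):=\sum_kp_k(a)s^k$. Then
\[
T_ax(i)=\sum_{k\ge0}p_k(a)\,x_{i-1+k},\qquad i\ge1.
\]
Let $\rho(a)$ be the smallest root in $[0,1]$ of $\varphi_a(s)=s$, or equivalently of $\sum_kb_k(a)s^k=0$. Since $\varphi_a$ is continuous and $\varphi_a(0)\ge0$, we have $\varphi_a(s)>s$ for $0\le s<\rho(a)$. Fix $a_*\in\bar A$ with $\rho(a_*)=\rho_*:=\min_{a\in\bar A}\rho(a)$.

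Let $m_*$ be the least $i\in\{1,\dots,m\}$ at which some $a\in A(i)$ has $b_0(a)=0$, and let $m_*:=m+1$ if there is no such $i$. To treat the two cases together, put
\[
n:=m_*-1,\qquad r:=\begin{cases}\rho_*,&m_*=m+1,\\0,&m_*\le m.\end{cases}
\]
Thus $p_0(a)>0$ whenever $1\le i\le n$ and $a\in A(i)$. We use the convention $0^0=1$.

\begin{lem}\label{lem4}
$h^*_{j+1}=r\,h^*_j$ for all $j\ge n$.
\end{lem}

\begin{proof}
Suppose first that $m_*\le m$. Downward jumps have size one, so a policy that uses an action with $b_0=0$ at $m_*$ never passes below $m_*$. Hence $h^*_j=0$ for $j>n$, as claimed.

Now let $m_*=m+1$. Let $s$ be the largest number in $[0,1]$ such that $h^*_{j+1}\ge s\,h^*_j$ for all $j\ge m$. It exists because the set of such numbers is closed and contains $0$. The OE at state $j+1$ gives
\[
h^*_{j+1}=\min_{a\in\bar A}\sum_{k\ge0}p_k(a)\,h^*_{j+k}\ \ge\ h^*_j\,\min_{a\in\bar A}\varphi_a(s),\qquad j\ge m.
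\]
By the maximality of $s$, some $a\in\bar A$ has $\varphi_a(s)\le s$. Therefore $s\ge\rho(a)\ge\rho_*$.

Define $y_j:=h^*_j$ for $j\le m$ and $y_j:=\rho_*^{\,j-m}h^*_m$ for $j>m$. We have just shown that $y\le h^*$. Moreover $y$ is a supersolution, since
\begin{align*}
Ty(i)&\le Th^*(i)=y_i, &&1\le i\le m,\\
Ty(i)&\le T_{a_*}y(i)=\varphi_{a_*}(\rho_*)\,y_{i-1}=y_i, &&i>m.
\end{align*}
Theorem \ref{thm3}(i) gives $h^*\le y$, so $h^*=y$.
\end{proof}

The next theorem is \cite[Theorem 4.2]{LL}. There it is stated for policies in
\[
F_m(a_*):=\{f\in F: f(i)=a_*\text{ for all }i>m\},
\]
but it holds for all $f\in F$. Write $L(i,a):=\sum_{j\ge m}\tilde p(j|i,a)\rho_*^{\,j-m}$.

\begin{thm}\label{thm41}
Consider the branching model under \eqref{tail}, and let $f\in F$.
\begin{description}
\item[(i)] If $m_*=m+1$, the system
\begin{equation}\label{oe1}
x_i=\min_{a\in A(i)}\Big\{\tilde p(0|i,a)+\sum_{j=1}^{m-1}\tilde p(j|i,a)x_j+L(i,a)x_m\Big\},\quad 1\le i\le m,
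\end{equation}
has exactly one solution in $[0,1]^m$. The policy $f$ is optimal if and only if $(h^f_i)_{1\le i\le m}$ is this solution and $h^f_i=\rho_*^{\,i-m}h^f_m$ for $i>m$.
\item[(ii)] If $m_*\le m$, the system (empty when $m_*=1$)
\begin{equation}\label{oe2}
x_i=\min_{a\in A(i)}\Big\{\tilde p(0|i,a)+\sum_{j=1}^{m_*-1}\tilde p(j|i,a)x_j\Big\},\quad 1\le i<m_*,
\end{equation}
has exactly one solution in $[0,1]^{m_*-1}$. The policy $f$ is optimal if and only if $(h^f_i)_{1\le i<m_*}$ is this solution and $h^f_i=0$ for $i\ge m_*$.
\end{description}
\end{thm}

The proof is in Section 5.

\begin{rem}
For $f\in F_m(a_*)$, apply Theorem \ref{thm41} to the model with action sets $\{f(i)\}$. This gives the policy evaluation result \cite[Theorem 4.1]{LL} as a special case.
\end{rem}

\subsection{A backward recursion algorithm}

Put $\alpha_j:=r$ for $j>n$. For $i=n,n-1,\dots,1$ and $a\in A(i)$, define in turn
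\begin{equation}\label{rec}
c_i(a):=\sum_{k\ge2}p_k(a)\,\alpha_{i+1}\cdots\alpha_{i+k-1},\qquad
\alpha_i:=\min_{a\in A(i)}\frac{p_0(a)}{1-c_i(a)}.
\end{equation}
If $\alpha_j\in[0,1]$ for all $j>i$, then $1-c_i(a)\ge p_0(a)>0$. So the recursion is well defined, and every $\alpha_i$ lies in $[0,1]$.

\begin{alg}\label{alg}
Construct a policy $f^*\in F_m(a_*)$ as follows.
\begin{description}
\item[(1)] Find $\rho_*$, $a_*$ and $m_*$, and set $f^*(i):=a_*$ for $i>m$.
\item[(2)] If $m_*\le m$, choose $f^*(m_*)$ with $b_0(f^*(m_*))=0$, and choose $f^*(i)$ arbitrarily for $m_*<i\le m$.
\item[(3)] For $i=n,\dots,1$, compute $\alpha_i$ from \eqref{rec}, and let $f^*(i)$ attain the minimum there.
\end{description}
The action at state $0$ is irrelevant.
\end{alg}

\begin{thm}\label{thm42}
In the branching model under \eqref{tail}, $h^*_i=\alpha_1\cdots\alpha_i$ for all $i\ge1$, and the policy $f^*$ of Algorithm \ref{alg} is optimal.
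\end{thm}

In particular $F_m(a_*)$ contains an optimal policy. Once $\rho_*$ is known, the algorithm evaluates one series $c_i(a)$ for each pair $(i,a)$ with $1\le i\le n$. It takes the place of the policy iteration in \cite[Section 4.2]{LL}, which solves a linear system in every round.

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{thm41}]
Extend a vector $(x_1,\dots,x_n)\in[0,1]^n$ by $x_0:=1$ and $x_{j+1}:=r\,x_j$ for $j\ge n$. Then both \eqref{oe1} and \eqref{oe2} read
\begin{equation}\label{red}
x_i=Tx(i),\qquad 1\le i\le n.
\end{equation}
Fix $1\le i\le n$, and suppose that $x_j=\alpha_jx_{j-1}$ for all $j>i$. This holds for $i=n$. Then $T_ax(i)=p_0(a)x_{i-1}+c_i(a)x_i$, so
\begin{equation}\label{key}
T_ax(i)-x_i=\big(1-c_i(a)\big)\Big(\frac{p_0(a)}{1-c_i(a)}\,x_{i-1}-x_i\Big).
\end{equation}
The first factor is positive. So the minimum of the left side over the finite set $A(i)$ is zero exactly when the minimum of the second factor is zero, that is, when $x_i=\alpha_ix_{i-1}$. By downward induction on $i$, the system \eqref{red} has exactly one solution, namely $x_i=\alpha_1\cdots\alpha_i$.

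By Lemma \ref{lem4} and Theorem \ref{thm3}(i), $h^*$ is an extended vector that solves \eqref{red}. So it is this solution. Both criteria for optimality therefore say that $h^f=h^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm42}]
The product formula was just proved. By Theorem \ref{thm3}, it remains to check that $T_{f^*(i)}h^*(i)=h^*_i$ for all $i\ge1$. For $i\le n$ this follows from \eqref{key}. For $i>n$ and $m_*=m+1$, the left side is $\varphi_{a_*}(\rho_*)h^*_{i-1}=\rho_*h^*_{i-1}=h^*_i$. For $i>n$ and $m_*\le m$, both sides vanish, because $h^*_j=0$ for $j\ge m_*$ and $p_0(f^*(m_*))=0$.
\end{proof}

\end{document}
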